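\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}

\title{Minimax Learning of Linearized Models under Arbitrary Initialization Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linearization of a nonlinear system can be learned from short experiments, with an accuracy that depends on where they may be started. Xin, She, Dou, Chiu and Sundaram bounded the error of least squares when the initial conditions form a coordinate cross inside the feasible region. Under the same assumptions on the dynamics and the noise, we prove a finite sample bound for an arbitrary feasible region, together with lower bounds. Our bound never exceeds a constant multiple of theirs. It is smaller by a factor of order $d$ on an orthant and $\sqrt d$ on a box, where $d$ is the number of states plus inputs, and it tends to zero on some open regions where theirs does not. If there are no more inputs than states, no fixed design improves on it by more than an absolute constant. If the failure probability is at most $e^{-15d}$, the same holds for all sequential and randomized procedures, up to doubling the number of experiments. A weighted least squares method attains the bound within a constant on star-shaped regions and within a logarithmic factor on all regions.
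\end{abstract}

\section{Introduction}\label{sec:intro}
Many controllers are designed for the linearization of a plant at an operating point. When this model is identified from data, the experiments must be large enough to stand out from the noise and small enough to keep the nonlinear terms weak. They must also start where the hardware permits. We ask for the best accuracy that these requirements allow.

For linear systems, finite sample guarantees are available for multiple trajectories \cite{dean} and for a single trajectory \cite{simchowitz}, and the value of choosing inputs actively has been studied in \cite{wagenmaker,chatzi}. Guarantees for nonlinear systems such as \cite{mania,musavi} rely on a known set of features. Work on gradient estimation \cite{polyak,lam} obtains fast rates from higher order smoothness, using queries around the point of interest.

The closest work is that of Xin, She, Dou, Chiu and Sundaram \cite{xin}, which extends \cite{xinconf}. It needs only a local quadratic bound on the Taylor remainder. Its main theorem bounds the error of least squares after $N$ one-step experiments started at the points $m\pm qe_j$. This gives the rate $N^{-1/4}$ when the origin is an interior point of the feasible region. The theorem uses the region only through the crosses that it contains, and no lower bound accompanies it.

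In statistics, this model is an approximately linear regression in the sense of Sacks and Ylvisaker \cite{sacks}. For one linear functional and a given design, a modulus of continuity determines the minimax error \cite{donoho,armstrong}. For vector and matrix targets and a given design, Juditsky and Nemirovski \cite{jnlinear,jnpoly} construct estimators that are optimal up to logarithmic factors under geometric conditions. We use both the modulus and their polyhedral estimation scheme. These results do not say whether choosing experiments at random, or in response to the data, can do better. For general linear problems it can \cite{krieg}.

Our contributions are the following. Here $n$ is the number of states, $p$ is the number of inputs, and $\delta$ is the failure probability.
\begin{itemize}
\item We prove an error bound for an arbitrary feasible region (Theorem~\ref{thm:main}). For $p\le n$ it is optimal among fixed designs up to an absolute constant. For larger $p$, a refinement is optimal up to a factor of order $\log(2+p/n)$ (Proposition~\ref{prop:inputs}).
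\item For $\delta\le e^{-15(n+p)}$, we show that our bound with $2N$ experiments is within an absolute constant of the error of any sequential randomized procedure with $N$ experiments. The main new tool is a volume argument that produces one prior distribution which is hard for all designs at once. Some restriction on $\delta$ is necessary (Proposition~\ref{prop:gap}).
\item We give a weighted least squares method, with a design obtained by convex optimization, that loses at most a factor of order $\sqrt{\log N}$. On star-shaped regions it loses only a constant (Theorem~\ref{thm:wls}).
\end{itemize}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:problem} describes the problem and the algorithms. Section~\ref{sec:analysis} contains the results, which Section~\ref{sec:examples} evaluates on specific regions. Section~\ref{sec:conclusion} concludes. The lemmas and propositions are proved in the appendix.

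\section{Notation}\label{sec:notation}
A prime denotes transposition. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$, $\|\cdot\|_F$ have their usual meanings. We write $e_j$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, $\mathcal S^{d-1}$ for the unit sphere, $\overline S$ for the closure of $S$, and $t_+=\max\{t,0\}$. Logarithms are natural unless a base is shown. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. We fix a $1/2$-net $\cA$ of $\mathcal S^{d-1}$ with $|\cA|\le5^d$, so that $\|\Delta\|\le2\max_{a\in\cA}\|\Delta a\|$ for each matrix $\Delta$ with $d$ columns \cite{vershynin}.

\section{Problem Formulation and System Identification Algorithms}\label{sec:problem}
The system is
\[
x_{k+1}=f(x_k,u_k)+w_k,\qquad x_k\in\R^n,\quad u_k\in\R^p,
\]
with $n,p\ge1$. Put $d=n+p$ and $z=(x,u)\in\R^d$. The noise vectors are independent and sub-Gaussian with parameter $\sigma_w^2>0$, meaning that $\mathbb E\exp(a'w_k)\le\exp(\sigma_w^2\|a\|^2/2)$ for all $a\in\R^n$. The assumption on $f$ is that of \cite{xin}.

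\begin{assumption}\label{as:f}
The map $f$ is twice continuously differentiable, $f(0)=0$, and its Jacobian at the origin is $\Theta=[A\ \ B]$. For known $c>0$ and $\beta\ge0$, we have $\|f(z)-\Theta z\|_\infty\le\beta\|z\|_1^2$ whenever $\|z\|_1\le c$.
\end{assumption}

Each experiment starts in the feasible region $S\subseteq\R^d$ and lasts one step. From now on, subscripts on $z$ and $w$ count experiments. We collect the initial conditions in $Z=[z_1\cdots z_N]$ and the observed next states $f(z_i)+w_i$ in the columns of $X$. The goal is to estimate $\Theta$ in the spectral norm.

\begin{assumption}\label{as:S}
The set $S_c=\{z\in S:\|z\|_1\le c\}$ spans $\R^d$.
\end{assumption}

Without Assumption~\ref{as:S} no finite error can be guaranteed, as one sees from Lemma~\ref{lem:change} with $v$ orthogonal to $S_c$. A \emph{design} is a matrix with columns in $S_c$. For $\delta\in(0,1)$, set
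\[
L=\log\frac1\delta,\qquad s=\sigma_w\sqrt{\frac{d+L}{n}},\qquad \tau=\frac{s}{\sqrt N}.
\]
Let $\rho(z)=\beta\|z\|_1^2$ if $\|z\|_1\le c$ and $\rho(z)=\infty$ otherwise, and write $\rho_i=\rho(z_i)$. The part of the linear response $v'z$ that an admissible remainder cannot cancel is
\[
g_v(z)=\sign(v'z)\,\bigl(|v'z|-\rho(z)\bigr)_+ .
\]
For $t>0$, define the symmetric convex set
\[
K(Z,t)=\Bigl\{v\in\R^d:\sum_i g_v(z_i)^2\le t^2\Bigr\}
\]
and its radius $\omega(Z,t)=\sup\{\|v\|:v\in K(Z,t)\}$. We omit $t$ when $t=s$. For a design of rank $d$, the set $K(Z,t)$ is compact with nonempty interior. Since $|g_{\lambda v}|\le\lambda|g_v|$ for $0\le\lambda\le1$,
\begin{equation}\label{eq:scale}
\lambda K(Z,t)\subseteq K(Z,\lambda t)\subseteq K(Z,t)\qquad(0<\lambda\le1).
\end{equation}
Our results are stated in terms of
\begin{equation}\label{eq:E}
\cE_N=\sqrt n\,\inf\{\omega(Z):Z\text{ is a design with $N$ columns}\}.
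\end{equation}
We have $0<\cE_N<\infty$ for $N\ge d$. Allowing columns in $S\setminus S_c$ would not change $\cE_N$, because replacing such a column by any point of $S_c$ can only shrink $K(Z,t)$.

Algorithm~\ref{alg:one} estimates each $\Theta a$, $a\in\cA$, with its own balance of noise and bias, and then fits one matrix to these estimates. It is a vector-valued version of the polyhedral scheme in \cite{jnpoly}.

\begin{algorithm}[H]
\caption{Minimax Data Acquisition and Identification}\label{alg:one}
\begin{algorithmic}[1]
\State Choose a design $Z$ with $N$ columns and $\sqrt n\,\omega(Z)\le1.05\,\cE_N$. Collect $X$.
\State For each $a\in\cA$, let $\alpha_a\in\R^N$ minimize $s\|\alpha\|+\sum_i\rho_i|\alpha_i|$ subject to $Z\alpha=a$.
\State Output a minimizer $\hat\Theta$ of $\max_{a\in\cA}\|\tilde\Theta a-X\alpha_a\|$ over $\tilde\Theta\in\R^{n\times d}$.
\end{algorithmic}
\end{algorithm}

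The net makes this algorithm impractical for large $d$, so we also give a cheaper one. For $z\in S_c$ and a finitely supported probability measure $\xi$ on $S_c$, let
\begin{equation}\label{eq:W}
\tilde z=\frac{z}{\sqrt{\tau^2+\rho(z)^2}},\qquad M(\xi)=\int\tilde z\tilde z'\,d\xi(z),\qquad
\cW_N=\inf_\xi\sqrt{\frac{n}{\lambda_{\min}(M(\xi))}}.
\end{equation}
Maximizing $\lambda_{\min}(M(\xi))$ is a convex problem, and a semidefinite program when $S_c$ is finite. By continuity, $\cW_N$ is unchanged if $\xi$ is allowed to charge $\overline{S_c}$.

\begin{algorithm}[H]
\caption{Greedy Data Acquisition and Weighted Least Squares}\label{alg:two}
\textbf{Input} A measure $\xi$ with $M=M(\xi)\succ0$
\begin{algorithmic}[1]
\State Set $Q_0=dI_d$.
\For{$i=1,\ldots,N$}
\State Choose $z_i$ in the support of $\xi$ to minimize $\tr Q_i^{-1}$, where
\Statex \qquad\qquad $Q_i=Q_{i-1}-\frac12I_d+M^{-1/2}\tilde z_i\tilde z_i'M^{-1/2}$.
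\EndFor
\State Collect $X$. Let $\tilde Z$ and $\tilde X$ be $Z$ and $X$ with column $i$ divided by $\sqrt{\tau^2+\rho_i^2}$.
\State Output $\hat\Theta=\tilde X\tilde Z'(\tilde Z\tilde Z')^{-1}$.
\end{algorithmic}
\end{algorithm}

The lower bounds refer to the following class of competitors.

\begin{definition}
A \emph{procedure} chooses each $z_i\in S$ as a measurable function of the earlier data and an independent random seed, and returns $\hat\Theta$ after $N$ experiments. It has a \emph{fixed design} if $Z$ is deterministic. It is \emph{$(\varepsilon,\delta)$-accurate} if, under $\mathcal N(0,\sigma_w^2I_n)$ noise, $P(\|\hat\Theta-\Theta\|>\varepsilon)\le\delta$ for every $f$ satisfying Assumption~\ref{as:f}.
\end{definition}

\section{Theoretical Analysis}\label{sec:analysis}
Assumptions~\ref{as:f} and~\ref{as:S} are in force throughout. Section~\ref{sec:inter} states the lemmas from which Section~\ref{sec:main} derives the theorems.

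\subsection{Intermediate results}\label{sec:inter}
The first lemma links $K(Z,t)$ to the error of a linear estimate. The identity is the duality behind \cite{donoho}.

\begin{lemma}\label{lem:dual}
Let $Z$ be a design of rank $d$, let $a\in\R^d$, and let $t,x>0$. Then
\[
\min\Bigl\{t\|\alpha\|+\sum_i\rho_i|\alpha_i|:Z\alpha=a\Bigr\}=\max_{v\in K(Z,t)}a'v .
\]
For each fixed $\alpha$ with $Z\alpha=a$, with probability at least $1-e^{-x}$,
\[
\|X\alpha-\Theta a\|\le\sigma_w\sqrt{2n\log2+4x}\,\|\alpha\|+\sqrt n\sum_i\rho_i|\alpha_i| .
\]
\end{lemma}

The second lemma gives persistent excitation. It uses the barrier method of \cite{bss}; see \cite{allenzhu} for related rounding results in experiment design.

\begin{lemma}\label{lem:pe}
If $N\ge4d$, Algorithm~\ref{alg:two} yields $\tilde Z\tilde Z'\succeq\frac N4M(\xi)$.
\end{lemma}

For the lower bounds, let $P_0$ be the law of the seed and the data when $f=0$.

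\begin{lemma}\label{lem:change}
Consider an $(\varepsilon,\delta)$-accurate procedure with $\delta\le1/8$, and let $\kappa\ge0$. Define the events
\[
E_0=\{\|\hat\Theta\|\le\varepsilon\},\qquad F_v=\Bigl\{n\sum_ig_v(z_i)^2\le\kappa\sigma_w^2\Bigr\}.
\]
\begin{enumerate}
\item[(i)] If $\sqrt n\|v\|>2\varepsilon$, then $P_0(E_0\cap F_v)^2\le\delta e^\kappa$.
\item[(ii)] Let $y_j\in\{\pm1\}^n$ and $v_j\in\R^d$ for $1\le j\le T$. Suppose that the matrices $0,y_1v_1',\ldots,y_Tv_T'$ are pairwise more than $2\varepsilon$ apart, and that each $F_{v_j}$ holds surely. Then $\kappa>\log T+L/2$.
\end{enumerate}
\end{lemma}

When $Z$ is random, the long vectors of $K(Z)$ may point in a different direction on every run, whereas a hard system must be chosen in advance. The next two lemmas overcome this.

\begin{lemma}\label{lem:thin}
Let $N\ge2d$, and let $Y$ be a design of rank $d$ with $2N$ columns. Some $N$ of these columns form a design $Z$ with $\vol K(Z)\le(3e^2)^d\vol K(Y)$.
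\end{lemma}

Quantitative Helly theorems such as \cite{brazitikos} keep only $O(d)$ constraints and lose a factor $d^{O(d)}$ in volume. We keep half of the constraints, and need the loss to be only exponential in $d$.

\begin{lemma}\label{lem:prior}
Let $N\ge2d$. There is a probability measure $\pi$ on $\R^d$ such that, for every matrix $Z$ with $N$ columns in $S$,
\[
\pi\bigl\{v\in K(Z):\sqrt n\|v\|\ge\cE_{2N}/2\bigr\}\ge e^{-5d}.
\]
\end{lemma}

\subsection{Main Results}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $N\ge4d$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, Algorithm~\ref{alg:one} satisfies
\[
\|\hat\Theta-\Theta\|\le12\,\cE_N .
\]
\item[(b)] If $\delta\le1/8$, every $(\varepsilon,\delta)$-accurate procedure with a fixed design of $N$ experiments has
\[
\varepsilon\ge\frac16\sqrt{\frac{n+L}{d+L}}\;\cE_N .
\]
In particular, $\varepsilon\ge\cE_N/9$ when $p\le n+L$.
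\item[(c)] Every $(\varepsilon,\delta)$-accurate procedure with $N$ experiments has
\[
\varepsilon\ge\frac{\cE_{2N}}8\quad\text{if }\delta\le e^{-15d},\qquad\quad
\varepsilon\ge\frac{\cE_{2kN}}{24}\quad\text{if }\delta\le\frac18,
\]
where $k=\lceil6+90d/L\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:dual} with $x=d\log5+L$, and note that $2n\log2+4x\le2.8^2(d+L)$. By a union bound, for any fixed weights with $Z\alpha_a=a$, with probability at least $1-\delta$,
\begin{equation}\label{eq:net}
\|X\alpha_a-\Theta a\|\le2.8\sqrt n\Bigl(s\|\alpha_a\|+\sum_i\rho_i|\alpha_{a,i}|\Bigr)\qquad\text{for all }a\in\cA .
\end{equation}
For the weights of Algorithm~\ref{alg:one}, the right side is at most $2.8\sqrt n\,\omega(Z)$. The objective in Step 3 is therefore at most this number at $\Theta$, and hence also at $\hat\Theta$. It follows that
\[
\|\hat\Theta-\Theta\|\le2\max_{a\in\cA}\|(\hat\Theta-\Theta)a\|\le11.2\sqrt n\,\omega(Z)\le12\,\cE_N .
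\]

(b) Put $\kappa=(n+L)/8$ and $t=\sigma_w\sqrt{\kappa/n}$. Suppose that some $v\in K(Z,t)$ has $\sqrt n\|v\|>2\varepsilon$. Lemma~\ref{lem:code} provides $T\ge e^{n/8}$ sign vectors $y_j$ at pairwise distances greater than $\sqrt n$. Lemma~\ref{lem:change}(ii), applied to the matrices $y_jv'$, gives $\kappa>n/8+L/2$, which is false. Thus
\begin{equation}\label{eq:fixed}
\sqrt n\;\omega\Bigl(Z,\sigma_w\sqrt{\tfrac{n+L}{8n}}\Bigr)\le2\varepsilon .
\end{equation}
The claim follows from \eqref{eq:scale} and $2\sqrt8<6$.

(c) Let $L\ge15d$. Apply Lemma~\ref{lem:prior} to the random matrix $Z$ produced under $P_0$, and integrate over $E_0$, which has probability at least $7/8$. By Fubini's theorem, there is a deterministic $v$ with
\[
\sqrt n\|v\|\ge\cE_{2N}/2,\qquad P_0\bigl(E_0\cap\{v\in K(Z)\}\bigr)\ge\tfrac78e^{-5d}.
\]
By \eqref{eq:scale}, the event $\{v\in K(Z)\}$ is contained in $F_{v/2}$ with $\kappa=(d+L)/4$. If $\varepsilon<\cE_{2N}/8$, then Lemma~\ref{lem:change}(i) applies to $v/2$ and gives
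\[
(7/8)^2e^{-10d}\le e^{-L+(d+L)/4}.
\]
This implies $0.75L\le10.25d+0.27$, contradicting $L\ge15d$.

For general $\delta\le1/8$ we use the standard amplification of \cite{ny}. Run the procedure $k$ times independently. Return one of the estimates that lies within $2\varepsilon$ of more than half of them, or $0$ if there is none. The error is at most $3\varepsilon$ unless at least half of the runs fail, which has probability at most $2^k\delta^{k/2}\le\delta^{k/6}$. We have $kL/6\ge L+15d$, so the case already proved applies to this procedure with $kN$ experiments. Since $\cE_{2kN}$ is nondecreasing in $L$, we obtain $3\varepsilon\ge\cE_{2kN}/8$.
\end{proof}

We call the region \emph{star-shaped} if $tz\in\overline{S_c}$ for all $z\in S_c$ and $0<t<1$. Every convex $S$ with $0\in\overline S$ has this property.

\begin{theorem}\label{thm:wls}
Let $N\ge4d$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:two} satisfies
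\[
\|\hat\Theta-\Theta\|\le16\sqrt{n/\lambda_{\min}(M(\xi))}.
\]
Moreover, $\cE_N/\sqrt8\le\cW_N\le\gamma\,\cE_N$ with $\gamma=\sqrt{\min\{d,2\log(2N)\}}$. If the region is star-shaped, one can take $\gamma=\sqrt2$.
\end{theorem}

\begin{proof}
For a unit vector $a$, let $b=\tilde Z'(\tilde Z\tilde Z')^{-1}a$ and $\alpha_i=b_i/\sqrt{\tau^2+\rho_i^2}$. Then $Z\alpha=a$ and $\hat\Theta a=X\alpha$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:pe} give
\[
s\|\alpha\|+\sum_i\rho_i|\alpha_i|\le\sqrt{2N}\,\|b\|\le\sqrt{8/\lambda_{\min}(M(\xi))}.
\]
The error bound now follows from \eqref{eq:net}, since $2\cdot2.8\sqrt8<16$. The identity in Lemma~\ref{lem:dual} gives $\cE_N\le\sqrt8\,\cW_N$.

For the other direction, the minimax theorem shows that $\sup_\xi\lambda_{\min}(M(\xi))$ is the minimum of $\sup_{z\in S_c}\tilde z'P\tilde z$ over $P\succeq0$ with $\tr P=1$. Rescaling a minimizer gives $\Sigma\succeq0$ with
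\begin{equation}\label{eq:Sigma}
\tr\Sigma=\cW_N^2/n,\qquad z'\Sigma z\le\tau^2+\rho(z)^2\quad\text{for all }z\in\overline{S_c}.
\end{equation}
We round $\Sigma$ as in \cite{nrt}. Let $\Sigma=\sum_j\lambda_jo_jo_j'$ be a spectral decomposition, and set $v=\sum_j\pm\sqrt{\lambda_j}\,o_j$ with independent fair signs. Then $\sqrt n\|v\|=\cW_N$. Fix any design $Z$ with $N$ columns. Each $v'\tilde z_i$ is sub-Gaussian with parameter $1$ and has absolute value at most $\sqrt d$. So for some choice of signs, $\max_i|v'\tilde z_i|\le\gamma$. Then $|g_{v/\gamma}(z_i)|\le\tau$ for all $i$, and $v/\gamma\in K(Z)$.

Now let the region be star-shaped, and let $z\in S_c$. If $\rho(z)\le\tau$, then $\mathbb E g_v(z)^2\le z'\Sigma z\le2\tau^2$. Otherwise, \eqref{eq:Sigma} at the point $\sqrt{\tau/\rho(z)}\,z$ gives $z'\Sigma z\le2\tau\rho(z)$. Using $(|x|-\rho)_+\le x^2/(4\rho)$, we get
\[
\mathbb E g_v(z)^2\le\frac{\mathbb E(v'z)^4}{16\rho(z)^2}\le\frac{3(z'\Sigma z)^2}{16\rho(z)^2}\le\tau^2 .
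\]
Hence $\sum_ig_v(z_i)^2\le2s^2$ for some choice of signs, and $v/\sqrt2\in K(Z)$.
\end{proof}

\begin{remark}
We record three consequences.

\textbf{Comparison with the earlier bound:} Suppose that all points $m\pm qe_j$ lie in $S$ and that $\|m\|_1+q<c$. Without regularization, the bound of \cite[Theorem~1]{xin} at its best value of the free constant $b$ is
\[
U=\frac{5\sigma_w}{q}\sqrt{\frac dN\Bigl(n\log9+L+d\log\bigl(5+\tfrac{4d\|m\|^2}{q^2}\bigr)\Bigr)}+\sqrt{2nd}\,\beta\,\frac{(\|m\|_1+q)^2}{q}.
\]
The uniform measure on these $2d$ points has second moment matrix at least $(q^2/d)I_d$. Therefore
\begin{equation}\label{eq:compare}
\cW_N\le\sqrt{nd}\;\frac{\tau+\beta(\|m\|_1+q)^2}{q}\le U .
\end{equation}
Both of our error bounds are thus at most $CU$ for every admissible $m$ and $q$, and the logarithm involving $\|m\|/q$ is not needed.

\textbf{Regularization:} With ridge parameter $\lambda\le Nq^2/d$, the first two terms of the bound in \cite{xin} sum to at least $U/\sqrt2$. With larger $\lambda$, its third term is at least $\frac23\|\Theta\|$. Given an estimate with error bound $E$, replace it by $0$ whenever its norm is at most $2E$. The new error is at most $3\min\{E,\|\Theta\|\}$. With this step, the comparison extends to every $\lambda\ge0$.

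\textbf{Which regions allow consistency:} We have
\[
\lim_{N\to\infty}\cE_N=\sqrt n\,\max\bigl\{\|v\|:|v'z|\le\beta\|z\|_1^2\text{ for all }z\in S_c\bigr\}.
\]
Indeed, the set on the right lies in every $K(Z)$. Conversely, by compactness finitely many of its constraints give nearly the same maximum, and the corresponding points can be repeated. By Theorem~\ref{thm:main}(a) and (c), this limit is the error floor over all procedures, up to absolute constants. For $\beta>0$, it vanishes exactly when $\sup_{z\in S_c\setminus\{0\}}|v'z|/\|z\|_1^2=\infty$ for every $v\ne0$.
\end{remark}

Theorem~\ref{thm:main}(b) loses a factor when $p$ is much larger than $n+L$. Covering numbers reduce this loss to a logarithm. Let
\[
J=\Bigl\lceil\log_2\frac{d+L}{n+L}\Bigr\rceil,\qquad k_j=2^j(n+L),\qquad K_j=K\bigl(Z,\sigma_w\sqrt{k_j/n}\bigr).
\]
Let $\bar\omega(Z)$ be the infimum of all $t$ such that $K_0$ has radius at most $t$ and each $K_j$, $1\le j\le J$, can be covered by at most $e^{k_j}$ Euclidean balls of radius $t$.

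\begin{proposition}\label{prop:inputs}
Let $Z$ be a design of rank $d$, and let $\delta\le1/8$. Every $(\varepsilon,\delta)$-accurate procedure with this design has $\varepsilon\ge\sqrt n\,\bar\omega(Z)/6$. Some estimator has error at most $CJ\sqrt n\,\bar\omega(Z)$ with probability at least $1-\delta$.
\end{proposition}

Minimizing over $Z$ determines the optimal error of fixed designs within a factor $C\log(2+p/n)$, for all $n$ and $p$. At moderate confidence, sequential procedures can do better.

\begin{proposition}\label{prop:gap}
Let $n$ be a perfect square, $p=1$, $\beta=c=\sigma_w=1$ and $\delta=1/8$. There is a star-shaped region on which, for all large $N$, a two-stage procedure is $(Cn^{-1/16}\cE_N,\delta)$-accurate.
\end{proposition}

On star-shaped regions, Theorem~\ref{thm:wls} and $\cW_{2kN}\ge\cW_N/\sqrt{2k}$ give $\cE_{2kN}\ge\cE_N/\sqrt{32k}$. So the factor $k$ in Theorem~\ref{thm:main}(c) cannot be replaced by an absolute constant.

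\section{Examples}\label{sec:examples}
We evaluate the bounds in closed form and report no simulations. Throughout, $\beta>0$, $N\ge4d$ and $\delta\le1/8$. The lower bounds on $U$ come from \eqref{eq:compare} and hold for every admissible $m$ and $q$.

\subsection{Regions that reach the origin}
Let $q_*=\sqrt{\tau/\beta}$, and suppose that $q_*e_1,\ldots,q_*e_d\in\overline{S_c}$. The uniform measure on these points gives $\cW_N\le\sqrt{2nd\beta\tau}$.

For a lower bound, use Lemma~\ref{lem:code} to choose $T\ge e^{d/8}$ vectors $v_j\in\{\pm\sqrt{\beta\tau}\}^d$ at pairwise distances greater than $\sqrt{d\beta\tau}$. For every $z$,
\[
|g_{v_j}(z)|\le\max_{r\ge0}\bigl(\sqrt{\beta\tau}\,r-\beta r^2\bigr)=\tau/4 .
\]
Lemma~\ref{lem:change}(ii), with $y_j=\mathbf 1$ and $\kappa=(d+L)/16$, then shows that every accurate procedure has $2\varepsilon\ge\sqrt{nd\beta\tau}$. On such regions the optimal error over all procedures, for all $n$, $p$ and $\delta\le1/8$, is therefore of order
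\begin{equation}\label{eq:rate}
\sqrt{nd\beta\tau}=\sqrt{\beta\sigma_wd}\,\Bigl(\frac{n(d+\log(1/\delta))}{N}\Bigr)^{1/4}.
\end{equation}
The hypothesis holds for large $N$ in each of the following cases.

\emph{A neighborhood of the origin.} Here $U$ with $m=0$ and $q=q_*$ also has order \eqref{eq:rate}. So the bound of \cite{xin} cannot be improved in this case, in $N$ or in the dimensions.

\emph{The orthant $[0,\infty)^d$.} Every cross has $\|m\|_1\ge dq$, so $U\ge2d\sqrt{nd\beta\tau}$. Our bound gains a factor of order $d$ in error, or $d^4$ in the number of experiments.

\emph{Two horns.} Let $n=p=1$ and $S=\{(x,u)\in(0,1)^2:\min\{x,u\}<\max\{x,u\}^2\}$. A cross in $S$ with $m_1\ge m_2$ has $q<m_2<(m_1+q)^2$, and the other case is symmetric. Hence $U\ge\beta$ for every $N$, while our bound decays as $N^{-1/4}$.

\subsection{Regions away from the origin}
\emph{A box.} Let $S=[h,3h]^d$ and $c\ge3hd$. Every cross has $q\le h$ and $\|m\|_1\ge dh$. Taking $\xi$ uniform on the vertices, we find
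\[
\cW_N\le\sqrt n\,\bigl(\tau/h+9\beta d^2h\bigr),\qquad U\ge\sqrt{nd}\,\bigl(\tau/h+\beta d^2h\bigr).
\]
Both the noise term and the error floor improve by a factor of order $\sqrt d$.

\emph{A Euclidean ball.} Let $S$ have center $He_1$ and radius $h$, with $H\ge2\sqrt d\,h$ and $c\ge2H$. Then $H/2\le\|z\|_1\le3H/2$ on $S$. The last $d-1$ diagonal entries of $M(\xi)$ sum to at most $(4h/(\beta H^2))^2$, so
\[
U\ge\cW_N\ge\sqrt{n(d-1)}\,\beta H^2/(4h).
\]
Now repeat the points $He_1\pm ha$, $a\in\cA$, equally often. As $N\to\infty$, every $v\in K(Z)$ satisfies $h|v'a|\le\frac94\beta H^2+o(1)$ for all $a\in\cA$. Thus $\lim_N\cE_N\le\frac92\sqrt n\,\beta H^2/h$. The floor of Algorithm~\ref{alg:one} lies below both least squares bounds by a factor of order $\sqrt d$, although by Theorem~\ref{thm:wls} the full gain needs exponentially many experiments.

\section{Conclusion}\label{sec:conclusion}
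The quantity $\cE_N$ measures how well a linearization can be learned from one-step experiments in a given region. It determines the optimal error up to absolute constants for fixed designs with $p\le n$. For exponentially small failure probability it does so for all procedures, up to doubling $N$. For a general region and $\log(1/\delta)\ll d$, our bounds on sequential procedures differ by a factor of order $d/\log(1/\delta)$ in the number of experiments. Proposition~\ref{prop:gap} shows that sequential procedures can gain a power of the dimension in this range, and we have not determined the largest possible gain.

\section{Appendix}
\subsection{Auxiliary Results}
\begin{lemma}[Pr\'ekopa \cite{prekopa}; Ball \cite{ball}]\label{lem:ball}
Marginals of a log-concave function are log-concave. If $H:\R^2\to[0,\infty)$ is even and log-concave with $0<\int H<\infty$, then $x\mapsto\bigl(\int_{\R}H(tx)\,dt\bigr)^{-1}$, extended by $0$ at the origin, is a norm.
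\end{lemma}

\begin{lemma}[Artstein, Milman and Szarek \cite{ams}]\label{lem:ams}
There is an absolute constant $C_1\ge1$ with the following property. If a symmetric convex body $K\subset\R^d$ is covered by $T$ Euclidean balls of radius $t$, then the Euclidean unit ball is covered by at most $T^{C_1}$ balls of radius $C_1t$ in the norm $a\mapsto\max_{v\in K}a'v$.
\end{lemma}

\begin{lemma}[Gilbert--Varshamov]\label{lem:code}
For every $\ell\ge1$, the set $\{\pm1\}^\ell$ contains at least $e^{\ell/8}$ vectors at pairwise Euclidean distances greater than $\sqrt\ell$.
\end{lemma}

Lemma~\ref{lem:code} follows by greedy selection, since by Hoeffding's inequality a Hamming ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}$ of the cube.

\subsection{Proof of Lemma~\ref{lem:dual}}
Let $D\subset\R^N$ be the Minkowski sum of the box $\prod_i[-\rho_i,\rho_i]$ and the Euclidean ball of radius $t$. Then $K(Z,t)=\{v:Z'v\in D\}$. The set $D$ is the unit ball of a norm whose dual norm is $t\|\alpha\|+\sum_i\rho_i|\alpha_i|$. On the range of $Z'$, the functional $Z'v\mapsto a'v$ has norm $\max_{v\in K(Z,t)}a'v$. Its extensions to $\R^N$ are exactly the vectors $\alpha$ with $Z\alpha=a$. The identity is now the Hahn--Banach theorem.

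Next, $X\alpha-\Theta a=\sum_i\alpha_i(f(z_i)-\Theta z_i)+w$, where $w=\sum_i\alpha_iw_i$. The first sum has norm at most $\sqrt n\sum_i\rho_i|\alpha_i|$. The vector $w$ is sub-Gaussian with parameter $\nu^2=\sigma_w^2\|\alpha\|^2$, and we may assume $\nu>0$. For an independent standard Gaussian vector $G$,
\[
\mathbb E e^{\|w\|^2/(4\nu^2)}=\mathbb E e^{G'w/(\sqrt2\nu)}\le\mathbb E e^{\|G\|^2/4}=2^{n/2}.
\]
Markov's inequality completes the proof.

\subsection{Proof of Lemma~\ref{lem:pe}}
We show by induction that $Q_i\succ0$ and $\tr Q_i^{-1}\le1$. This holds for $i=0$. Let $Q=Q_{i-1}$ have eigenvalues $x_j$, which are at least $1$. Put $P=Q-\frac12I_d\succ0$, $y_j=x_j-\frac12$, and
\[
\Delta=\tr P^{-1}-\tr Q^{-1}=\frac12\sum_j\frac1{x_jy_j}.
\]
Since $\sum_j1/x_j\le1$, the Cauchy--Schwarz inequality gives $4\Delta^2\le\sum_j1/(x_jy_j^2)$. Hence
\[
\tr P^{-2}=2\Delta+\frac12\sum_j\frac1{x_jy_j^2}\ge2\Delta+2\Delta^2\ge\Delta(1+\tr P^{-1}).
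\]
Under $\xi$, the vector $a=M^{-1/2}\tilde z$ has second moment matrix $I_d$. So some point of the support satisfies $a'P^{-2}a\ge\Delta(1+a'P^{-1}a)$. For that point,
\[
\tr(P+aa')^{-1}=\tr P^{-1}-\frac{a'P^{-2}a}{1+a'P^{-1}a}\le\tr Q^{-1}\le1 .
\]
The greedy choice does at least as well, which completes the induction. Finally, $Q_N\succ0$ means that $\tilde Z\tilde Z'\succ(N/2-d)M$, and $N/2-d\ge N/4$.

\subsection{Proof of Lemma~\ref{lem:change}}
For a measurable map $f$, let $P_f$ be the law of the seed and the data under Gaussian noise. With $X_i$ the $i$th observation,
\[
\Lambda_f=\frac{dP_f}{dP_0}=\exp\Bigl(\sigma_w^{-2}\sum_if(z_i)'X_i-\frac{V}{2}\Bigr),\qquad V=\sigma_w^{-2}\sum_i\|f(z_i)\|^2 .
\]
We have $\Lambda_f^{-1}=\Lambda_{-f}e^V$ and $\Lambda_f^2=\Lambda_{2f}e^V$, and both $\Lambda_{-f}$ and $\Lambda_{2f}$ have mean one under $P_0$. So for any event $E\subseteq\{V\le\kappa\}$, the Cauchy--Schwarz inequality gives
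\begin{equation}\label{eq:cs}
P_0(E)^2\le e^\kappa P_f(E),\qquad P_f(E)^2\le e^\kappa P_0(E).
\end{equation}

We use $f=y\,g_v$ with $y\in\{\pm1\}^n$, for which $\{V\le\kappa\}=F_v$. This map need not be smooth, so we first verify that
\begin{equation}\label{eq:extend}
P_f(\|\hat\Theta-yv'\|>\varepsilon)\le\delta .
\end{equation}
For $\ell\ge1$, let $b_\ell(z)=\beta\|z\|_1^2+\ell(\|z\|_1-c)_+$. Let $\tilde h_\ell(z)$ be $v'z$ truncated to have absolute value at most $(b_\ell(z)-1/\ell)_+$. This function is continuous, and $\tilde h_\ell(z)\to v'z-g_v(z)$ for every $z$. Let $h_\ell$ be its convolution with a smooth probability density supported near the origin. Take the support so small that $|h_\ell-\tilde h_\ell|\le1/\ell$ on $\{\|z\|\le\ell\}$, and that $b_\ell(z-\zeta)\le b_\ell(z)+1/\ell$ whenever $\|z\|_1\le c$ and $\zeta$ is in the support. Then $|h_\ell(z)|\le\beta\|z\|_1^2$ for $\|z\|_1\le c$. Hence $f_\ell(z)=y\,(v'z-h_\ell(z))$ satisfies Assumption~\ref{as:f} with Jacobian $yv'$. Since $f_\ell\to f$ pointwise, also $\Lambda_{f_\ell}\to\Lambda_f$ pointwise. Fatou's lemma gives \eqref{eq:extend}.

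For (i), take $y=\mathbf 1$. Then $\|yv'\|>2\varepsilon$, so $P_f(E_0)\le\delta$ by \eqref{eq:extend}. Apply the first inequality of \eqref{eq:cs} to $E_0\cap F_v$.

For (ii), the events $E_j=\{\|\hat\Theta-y_jv_j'\|\le\varepsilon\}$ are disjoint from each other and from $E_0$. So $P_0(E_j)\le\delta/T$ for some $j$. The second inequality of \eqref{eq:cs}, together with \eqref{eq:extend}, gives $(7/8)^2\le e^\kappa\delta/T$. Thus $\kappa\ge\log T+L-0.27>\log T+L/2$.

\subsection{Proof of Lemma~\ref{lem:thin}}
We replace the volume by an integral and delete columns one at a time, as is done for matrix criteria in \cite{avron}. For a design $Z$, put
\[
\phi_i(t)=\frac d{s^2}(|t|-\rho_i)_+^2,\qquad\Phi(v)=\sum_i\phi_i(v'z_i),\qquad\cI(Z)=\int_{\R^d}e^{-\Phi(v)}dv .
\]
Each $\phi_i$ is even, convex and continuously differentiable. If $Z$ has rank $d$, then $\Phi$ grows quadratically and $\cI(Z)<\infty$. Otherwise $\cI(Z)=\infty$.

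\emph{Step 1: comparison with the volume.} Let $Z$ have rank $d$, and let $\|\cdot\|_K$ be the norm with unit ball $K=K(Z)=\{\Phi\le d\}$. Convexity and $\Phi(0)=0$ give $\Phi(v)\ge d(\|v\|_K-1)$. Also $\int e^{-d\|v\|_K}dv=d!\,d^{-d}\vol K\le\vol K$. Therefore
\begin{equation}\label{eq:vol}
e^{-d}\vol K(Z)\le\cI(Z)\le e^d\vol K(Z).
\end{equation}

\emph{Step 2: deleting one column.} Suppose that $Z$ has rank $d$ and $\ell>d$ columns. We claim that deleting a suitable column multiplies $\cI$ by at most $\ell/(\ell-d)$. Define
\[
\eta_i=\frac1{\cI(Z)}\int(v'z_i)\,\phi_i'(v'z_i)\,e^{-\Phi(v)}dv ,
\]
where $\phi_i'$ is the derivative. The divergence of $v\,e^{-\Phi(v)}$ integrates to zero, so $\sum_i\eta_i=d$. Choose $i$ with $\eta_i\le d/\ell<1$. If $z_i=0$, deleting it changes nothing, so assume $z_i\ne0$.

Let $G(t)$ be the density of the image of the measure $\exp(-\sum_{j\ne i}\phi_j(v'z_j))\,dv$ under $v\mapsto v'z_i$. It is finite, because $\sum_{j\ne i}\phi_j(v'z_j)$ grows quadratically on each hyperplane $\{v'z_i=t\}$. It is also positive, even and, by Lemma~\ref{lem:ball}, log-concave. If $G$ were constant, integration by parts in $t$ would give $\eta_i=1$. So $G$ is not constant, and hence decays at least exponentially.

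Apply Lemma~\ref{lem:ball} to $H(x_1,x_2)=G(x_1)e^{-\phi_i(x_2)}$ along the line of points $(1,\lambda)$. It shows that $1/F$ is convex, where
\[
F(\lambda)=\int_\R G(t)e^{-\phi_i(\lambda t)}dt .
\]
We have $F(1)=\cI(Z)$ and $F'(1)=-\eta_i\cI(Z)$, while $F(0)$ is the value of $\cI$ after column $i$ is deleted. The tangent line of $1/F$ at $\lambda=1$ gives $1/F(0)\ge(1-\eta_i)/\cI(Z)$. This proves the claim. In particular, the remaining columns still have rank $d$.

\emph{Step 3: iteration.} Starting from $Y$, delete $N$ columns in this way. Since $N\ge2d$, the resulting design $Z$ satisfies
\[
\frac{\cI(Z)}{\cI(Y)}\le\prod_{\ell=N+1}^{2N}\frac\ell{\ell-d}=\prod_{j=0}^{d-1}\frac{2N-j}{N-j}\le3^d .
\]
Combining this with \eqref{eq:vol} proves the lemma.

\subsection{Proof of Lemma~\ref{lem:prior}}
Let $V_*$ be the infimum of $\vol K(Z)$ over designs with $N$ columns. It is finite by Assumption~\ref{as:S}. It is positive because each $K(Z)$ contains the Euclidean ball of radius $\tau/c$. Choose a design $Z_0$ with $N$ columns and $\vol K(Z_0)\le\frac32V_*$, and let $\pi$ be uniform on $K(Z_0)$.

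Let $Z$ be given. We may assume that its columns lie in $S_c$, by the observation after \eqref{eq:E}. The design $Y=[Z_0\ \ Z]$ has rank $d$, and $K(Y)\subseteq K(Z_0)\cap K(Z)$. By Lemma~\ref{lem:thin} and the definition of $V_*$,
\[
\vol K(Y)\ge(3e^2)^{-d}V_* .
\]
Let $v_*$ be a longest vector in $K(Y)$, so that $\sqrt n\|v_*\|\ge\cE_{2N}$. By convexity, the set $\frac34v_*+\frac14K(Y)$ lies in $K(Y)$. All its points have norm at least $\|v_*\|/2$. Its $\pi$-measure is at least $\frac23(12e^2)^{-d}\ge(18e^2)^{-d}\ge e^{-5d}$.

\subsection{Proof of Proposition~\ref{prop:inputs}}
We begin with the lower bound. By \eqref{eq:fixed} and \eqref{eq:scale}, the radius of $K_0$ is at most $6\varepsilon/\sqrt n$. For $j\ge1$, take a maximal set $\{0,v_1,\ldots,v_T\}\subseteq K_j$ with pairwise distances greater than $2\varepsilon/\sqrt n$. Lemma~\ref{lem:change}(ii), with all sign vectors equal to $\mathbf 1$ and $\kappa=k_j$, gives $T<e^{k_j-L/2}$. Hence $T+1\le e^{k_j}$. By maximality, the balls of radius $2\varepsilon/\sqrt n$ about these points cover $K_j$. So $\bar\omega(Z)\le6\varepsilon/\sqrt n$.

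For the upper bound, put $t=2C_1\bar\omega(Z)$ and $|a|_j=\max_{v\in K_j}a'v$. By \eqref{eq:scale}, $|a|_j\le\sqrt2|a|_{j-1}$. By Lemma~\ref{lem:ams}, for each $1\le j\le J$ we can assign to every unit vector $a$ a point $a_j$ with $|a-a_j|_j\le t$, using at most $e^{C_1k_j}$ distinct points. For $j=0$ the same holds with $a_0=0$. Let $\mathcal T_j$ be the set of all increments $a_j-a_{j-1}$. Add to $\mathcal T_J$ a $t/2$-net of the ball $\{b:|b|_J\le t\}$ in the norm $|\cdot|_J$, with at most $5^d$ points. Since $k_J\ge d$, for $1\le j\le J$ we have
\[
\log|\mathcal T_j|\lesssim k_j,\qquad |b|_j\le3t\quad(b\in\mathcal T_j).
\]

For $b\in\mathcal T_j$, let $\alpha_{j,b}$ be the minimizer in Lemma~\ref{lem:dual} for the set $K_j$. Apply the tail bound of that lemma with $x=\log|\mathcal T_j|+j+L\lesssim k_j$. With probability at least $1-\delta$,
\[
\max_j\max_{b\in\mathcal T_j}\|\Theta b-X\alpha_{j,b}\|\lesssim\sqrt n\,t .
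\]
Let $\hat\Theta$ minimize this maximum over all matrices in place of $\Theta$, and put $\Delta=\hat\Theta-\Theta$. Then $\|\Delta b\|\lesssim\sqrt n\,t$ on every $\mathcal T_j$. By the net, the same bound holds, with twice the constant, whenever $|b|_J\le t$. Writing a unit vector as $a=\sum_{j=1}^J(a_j-a_{j-1})+(a-a_J)$ gives $\|\Delta\|\lesssim J\sqrt n\,t$.

\subsection{Proof of Proposition~\ref{prop:gap}}
Write $n=\ell^2$, and identify $\R^\ell$ with the first $\ell$ coordinates of $\R^d$. Let $S$ consist of the points $te_j$ with $j>\ell$ and the points $t(e_d+a/d)$ with $a\in\mathcal S^{\ell-1}$, for $0<t\le1/2$. Each such point has $t\le\|z\|_1\le2t$. Note that $N\tau^2\ge1$, and put $\mu=d\sqrt{n\tau}$.

The first $\ell$ diagonal entries of any $M(\xi)$ sum to at most $\max_tt^2/(d^2(\tau^2+t^4))\le1/(2d^2\tau)$. So $\cW_N\ge\sqrt{2\ell}\,\mu$, and $\cE_N\ge\sqrt\ell\,\mu$ by Theorem~\ref{thm:wls}. It suffices to achieve error $C\ell^{3/8}\mu$.

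We use the fact that an $a\times b$ matrix of independent $\mathcal N(0,\nu^2)$ entries has norm at most $C\nu(\sqrt a+\sqrt b)$ with probability at least $0.99$ \cite{vershynin}. It is used seven times below, so all the estimates hold together with probability at least $7/8$.

For each $j>\ell$, run $\lfloor N/(2d)\rfloor$ experiments at $\sqrt\tau e_j$ and divide the average by $\sqrt\tau$. Each entry has bias at most $\sqrt\tau$ and standard deviation at most $C\sqrt{d\tau}$. So the last $d-\ell$ columns of $\Theta$ are estimated with error at most $C\sqrt{nd\tau}\le C\mu$.

Let $\mu D$ be the matrix of the first $\ell$ columns of $\Theta$. Given $V\in\R^{\ell\times r}$ with orthonormal columns, a \emph{probe of $V$ at level $\theta$} works as follows. For each column $a$, run $\lfloor N/(16\ell)\rfloor$ experiments at each of the two points $\theta\sqrt\tau(e_d\pm a/d)$, and divide the difference of the averages by $2\theta\tau\sqrt n$. These points are feasible for large $N$. The probe uses at most $N/8$ experiments and returns $DV+R+G$. Here $R$ depends only on $f$, $V$, $\theta$ and $N$, and $\|R\|_F\le4\theta\sqrt r$. The matrix $G$ has independent centered Gaussian entries of standard deviation at most $C\sqrt{\ell/n}/\theta$, so $\|G\|\lesssim\sqrt\ell/\theta$.

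In the first stage, probe $I_\ell$ once at level $\ell^{1/8}$ and twice at level $\ell^{-1/8}$. This gives $D_0=D+R_0+G_0$ and $D_j=D+R_1+G_j$ for $j=1,2$, where
\[
\|R_0\|_F\lesssim\ell^{5/8},\qquad\|G_0\|\lesssim\ell^{3/8},\qquad\|R_1\|\lesssim\ell^{3/8},\qquad\|G_1\|\lesssim\ell^{5/8}.
\]
Put $\Delta=R_1-R_0-G_0$, so that $D_j-D_0=\Delta+G_j$ and $\|\Delta\|\lesssim\ell^{5/8}$. Let $\Gamma$ be the symmetric part of $(D_1-D_0)'(D_2-D_0)$. The entries of $G_1$ and $G_2$ have standard deviation at most $C\ell^{-3/8}$. So for an $n\times\ell$ matrix $Q$ independent of $G_j$, projecting $G_j$ onto the range of $Q$ gives $\|Q'G_j\|\lesssim\ell^{1/8}\|Q\|$. Therefore
\[
\|\Gamma-\Delta'\Delta\|\le\|\Delta'G_1\|+\|\Delta'G_2\|+\|G_1'G_2\|\lesssim\ell^{3/4}.
\]
Fix $\zeta=C\ell^{3/4}$ large enough to bound both this quantity and $\|\Delta+R_0\|^2$.

Let the $r$ columns of $V$ be orthonormal eigenvectors for the eigenvalues of $\Gamma$ that exceed $5\zeta$. A unit vector $a$ in their span has $\|\Delta a\|>2\sqrt\zeta$, and so $\|R_0a\|>\sqrt\zeta$. Hence $r\le\|R_0\|_F^2/\zeta\lesssim\sqrt\ell$. A unit vector $a$ orthogonal to their span has $\|\Delta a\|^2\le6\zeta$, and so
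\[
\|(D_0-D)a\|=\|(R_1-\Delta)a\|\lesssim\ell^{3/8}.
\]
In the second stage, probe $V$ at level $\ell^{1/8}$. The result $D_3$ satisfies $\|D_3-DV\|\lesssim\ell^{1/8}\sqrt r+\ell^{3/8}\lesssim\ell^{3/8}$. Thus $D_3V'+D_0(I_\ell-VV')$ estimates $D$ within $C\ell^{3/8}$. The procedure uses at most $N/2+4N/8=N$ experiments.

\end{document}
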